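# Maximum Biclique Search on Nearly Complete Graphs: Upper and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A branch-and-bound search for a maximum edge biclique keeps a partial solution and a set of candidates. We ask whether a large partial solution makes the remaining search easier. Consider an $n$-vertex bipartite graph in which all but $k$ vertices are adjacent to the whole opposite side. If the size constraints are absent or do not lower the optimum, we find a maximum edge biclique in time $2^{O(\sqrt{k+k^3/n}\,\log k)}n^{O(1)}$. For $n\ge k^c$, the exponent is $O(k^{\gamma(c)}\log k)$, where $\gamma(c)=\max\{1/2,(3-c)/2\}$. Assuming the Satisfiability Hypothesis, we prove that $\gamma(c)$ cannot be lowered for any $c\ge1$. The lower bound rests on a deterministic reduction from 3-SAT of size $s$ to maximum edge biclique on $O(s^{1+\eta})$ vertices, for every fixed $\eta>0$. The earlier reductions known to us have at least quadratic size. For arbitrary size constraints, we bound the running time in terms of the gap to a convex relaxation.

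## 1 INTRODUCTION

Bicliques model groups of users who buy the same items and groups of genes that respond to the same conditions. Finding a biclique with the most edges is NP-hard [19], and practical solvers use branch and bound [1, 15]. A recent study [1] gives algorithms with running times $O(m\cdot1.348^n)$ and $O(m\cdot1.381^n)$ on graphs with $m$ edges. The second targets dense graphs and branches over the minimal vertex covers of the bipartite complement.

That study also observes that a *minimum* cover need not give a maximum biclique. Its counterexample uses vertices that are isolated in the complement. Such vertices are never branched on, but they change the objective. They occur throughout a search, since each vertex of the partial solution is adjacent to every candidate on the other side. This suggests a question: *with $k$ candidates among $n$ vertices, how does the difficulty of the search depend on $n$?* Branching gives $2^{O(k)}$ for every $n$. We show that the exponent falls as $n$ grows, and that it levels off at about $\sqrt k$ when $n$ reaches $k^2$.

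**Contributions.** Our results are theoretical, and we report no experiments.

*A weighted-cover search algorithm.* If the size constraints do not lower the optimum, our algorithm takes time $2^{O(\sqrt{k+k^3/n}\,\log k)}n^{O(1)}$ (Theorem 3.2). The optimal cover turns out to be nearly minimum under some small integer weights, and such covers can be searched quickly. Theorem 4.1 replaces $k$ by a smaller parameter, and Theorem 3.1 handles arbitrary size constraints.

*A near-linear reduction.* We reduce 3-SAT of size $s$ to maximum edge biclique on $O(s^{1+\eta})$ vertices (Theorem 5.1). Under the Satisfiability Hypothesis (SH), this excludes time $2^{O(n^{1-\varepsilon})}$. The quadratic reductions exclude only $2^{O(n^{1/2-\varepsilon})}$.

*The exponent at every density.* Under SH, for every $c\ge1$ and $\varepsilon>0$, graphs with $n\ge k^c$ admit no algorithm with running time $2^{O(k^{\gamma(c)-\varepsilon})}n^{O(1)}$ (Theorem 6.1). Thus the algorithm is conditionally optimal up to a factor $k^{o(1)}$ in the exponent.

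## 2 PROBLEM DEFINITION

Let $G=(U,V,E)$ be a bipartite graph with nonempty sides and $n=|U|+|V|$. Its complement $\overline G$ has edge set $(U\times V)\setminus E$. A vertex is *universal* if it is isolated in $\overline G$, and a *candidate* otherwise. Let $C_U$ and $C_V$ be the candidates on the two sides, and put $k=|C_U|+|C_V|$. The case $k=0$ is trivial, so we assume $k\ge2$. The notation $O^*$ hides factors polynomial in $n$.

**Definition 1 (Biclique).** A biclique is a pair $A\subseteq U$, $B\subseteq V$ with $A\times B\subseteq E$, where a side may be empty. Its *shape* is $(|A|,|B|)$.

**Problem Definition.** Given $G$ and positive integers $\tau_U,\tau_V$, find a biclique that maximizes $|A||B|$ subject to $|A|\ge\tau_U$ and $|B|\ge\tau_V$.

Let $\omega$ be this maximum, or $0$ if no biclique is feasible. Let $\omega^*$ be the maximum without size constraints. The constraints are *inactive* if $\omega=\omega^*$.

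A *cover* is a pair $X\subseteq C_U$, $Y\subseteq C_V$ that meets every edge of $\overline G$. Its *type* is $(|X|,|Y|)$. The complements of covers are exactly the bicliques that contain all universal vertices, and every biclique extends to one of these.

**Hardness assumption.** SH [22] is equivalent to the following statement [17, Lemma 2.1]: for every $\varepsilon>0$, 3-SAT with $s$ variables and clauses in total has no $2^{O(s^{1-\varepsilon})}$-time algorithm. The recently announced refutations of the Exponential Time Hypothesis have exponent $s^{1-o(1)}$ and are consistent with SH [17].

### 2.1 The State-of-the-Art Solutions

The algorithms of [1] move universal vertices into the partial solution, so their bounds hold with $k$ in the exponent. Kutzkov [14] counts bicliques of a given shape in time $O(1.2491^n)$. Fernau and Niedermeier [9] find a cover with at most $x$ and $y$ vertices on the two sides in time $O^*(1.3999^{x+y})$. The announced satisfiability algorithms give slightly subexponential bounds for related problems, such as counting maximal bicliques [6]. None of these exponents is polynomially smaller than the number of candidates.

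For hardness, Peeters [19] reduces from Clique with one vertex per edge. A recent reduction from 3-SAT [16] has vertices for pairs of variables. Both have quadratic size.

## 3 A WEIGHTED-COVER SEARCH FRAMEWORK

### 3.1 The Convex Upper Bound

Let $P$ be the convex hull of the shapes of all bicliques. It is closed downward within the nonnegative quadrant. Define
$$\hat\omega=\max\{ab:(a,b)\in P,\ a\ge\tau_U,\ b\ge\tau_V\},$$
with $\hat\omega=0$ if this set is empty. Clearly $\omega\le\hat\omega$.

**Lemma 1.** If the constraints are inactive, then $\hat\omega\le\omega+k^2/16$.

*Proof.* Let $P'$ be the convex hull of the shapes of the bicliques that contain all universal vertices. Every point of $P$ is dominated by a boundary point of $P'$. That point lies on a segment between two such shapes $(a_1,b_1)$ and $(a_2,b_2)$. For some $\theta\in[0,1]$, the product of its coordinates is
$$\theta a_1b_1+(1-\theta)a_2b_2-\theta(1-\theta)(a_1-a_2)(b_1-b_2)\le\omega^*+\tfrac14|C_U||C_V|\le\omega+\tfrac{k^2}{16}.\qquad\square$$

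For nonnegative integer weights $w=(w_U,w_V)\ne(0,0)$, let $\mathrm{vc}(w)$ be the minimum of $w_U|X|+w_V|Y|$ over all covers. One minimum cut computes it. The *excess* of a pair $(x,y)$ is
$$e_w(x,y)=w_Ux+w_Vy-\mathrm{vc}(w).$$

**Example 1.** Let $\overline G$ consist of one edge, a $K_{4,3}$ with its four vertices in $U$, three isolated vertices in $U$, and one in $V$. The maximal bicliques have shapes $(3,5)$, $(4,4)$, $(7,2)$ and $(8,1)$. The optimum $(4,4)$ lies strictly below the segment from $(3,5)$ to $(7,2)$, so no weights make its cover minimum. However, its excess under $w=(1,1)$ is only $1$.

### 3.2 Choosing Small Weights

The next lemma turns closeness to the boundary of $P$ into small integer excess.

**Lemma 2.** Let $0\le x\le|C_U|$, $0\le y\le|C_V|$, $(a,b)=(|U|-x,|V|-y)$ and $g\ge0$. Suppose $(a+g',b+g')\notin P$ for every $g'>g$. Then some nonzero $w\in\{0,\dots,k\}^2$ satisfies $e_w(x,y)\le5\sqrt{k(g+1)}$.

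*Proof.* If $g+1>k$, take $w=(1,1)$, whose excess is at most $k$. Now assume $g+1\le k$.

The point $(a+g,b+g)$ is not interior to the convex set $P-\mathbb R^2_{\ge0}$. A weakly separating line has a nonnegative normal, which by symmetry is $(1,\rho)$ with $0\le\rho\le1$. Hence every cover type $(x',y')$ satisfies
$$(x-x')+\rho(y-y')\le2g.$$
Put $Q=\lceil\sqrt{k/(g+1)}\rceil\le2\sqrt{k/(g+1)}$. Dirichlet's approximation theorem gives integers $1\le w_U\le Q$ and $0\le w_V\le w_U$ with $|w_V-\rho w_U|\le1/Q$. Since $|y-y'|\le k$,
$$w_U(x-x')+w_V(y-y')\le2gQ+k/Q\le5\sqrt{k(g+1)}.$$
Take $(x',y')$ to be the type of a minimum-weight cover. $\square$

### 3.3 Searching Covers of Small Excess

We need to find an *ideal*, that is, a downward closed set, of prescribed weight in a poset. A square-root exponent for this task is due to Künnemann and Marx [13]. For completeness, we prove the form we use, starting from a classical pigeonhole fact.

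**Lemma 3.** Any two lists of $\Delta$ integers from $\{1,\dots,\Delta\}$ have nonempty sublists with equal sums.

*Proof.* Let their prefix sums be $s_0,\dots,s_\Delta$ and $t_0,\dots,t_\Delta$, with $s_\Delta\le t_\Delta$. For each $i$, let $j(i)$ be least with $t_{j(i)}\ge s_i$. The $\Delta+1$ differences $t_{j(i)}-s_i$ lie in $\{0,\dots,\Delta-1\}$, so two coincide. This gives $i<i'$ with $s_{i'}-s_i=t_{j(i')}-t_{j(i)}$. $\square$

**Lemma 4 (cf. [13]).** In a poset with positive integer weights of total at most $k$, an ideal of a prescribed weight can be found, if one exists, in time $k^{O(\sqrt k)}$.

*Proof.* Put $\Delta=\lceil\sqrt k\rceil$. Fix a linear extension $z_1,z_2,\dots$ and let $J_i=\{z_1,\dots,z_i\}$. Among the ideals of the prescribed weight, let $I$ minimize $\sum_{z_j\in I}2^j$. Let $\mathrm{Max}_i$ be the set of maximal elements of $I$ that lie outside $J_i$. Let $\mathrm{Min}_i$ be the set of minimal elements of the complement of $I$ that lie in $J_i$.

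We claim that for each $i$, one of these sets has fewer than $2\Delta$ elements. Fewer than $\Delta$ elements weigh more than $\Delta$. So if the claim fails, Lemma 3 gives nonempty subsets of $\mathrm{Max}_i$ and $\mathrm{Min}_i$ of equal weight. Remove the first from $I$ and add the second. The result is an ideal, because all strict predecessors of an added element lie in $I\cap J_i$. It has the same weight and a smaller value of $\sum2^j$, a contradiction.

Take the least $i$ with $|\mathrm{Max}_i|<2\Delta$. If $i=0$, then $\mathrm{Min}_i$ is empty. Otherwise $|\mathrm{Min}_i|\le|\mathrm{Min}_{i-1}|+1\le2\Delta$. Writing $\uparrow$ and $\downarrow$ for upward and downward closure, we have
$$I=(J_i\setminus{\uparrow}\mathrm{Min}_i)\cup{\downarrow}\mathrm{Max}_i.$$
It therefore suffices to enumerate $i$ and two sets of at most $2\Delta$ elements each. $\square$

**Lemma 5.** Given a nonzero $w\in\{0,\dots,k\}^2$ and a pair $(x,y)$ with $e=e_w(x,y)\ge0$, a cover of type $(x,y)$ can be found, if one exists, in time $O^*(k^{O(e+\sqrt k)})$.

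*Proof.* Let $w(v)$ be the weight of the side containing $v$. By the max-flow min-cut theorem [21], we can compute nonnegative integers $f(uv)$ on the edges of $\overline G$ with total $\mathrm{vc}(w)$, such that the load $f(v)=\sum_uf(uv)$ is at most $w(v)$ at every vertex. Every cover $\mathcal C=X\cup Y$ satisfies
$$w(\mathcal C)-\mathrm{vc}(w)=\sum_{v\in\mathcal C}\bigl(w(v)-f(v)\bigr)+\sum_{uv:\ u,v\in\mathcal C}f(uv).\tag{1}$$
Call the vertices and edges that contribute positive terms the *defects* of $\mathcal C$. A cover of type $(x,y)$ has at most $e$ defects. We enumerate the $k^{O(e)}$ possible defect sets $\mathcal D$ whose terms sum to $e$.

Put $\xi_u=[u\notin\mathcal C]$ for $u\in C_U$ and $\xi_v=[v\in\mathcal C]$ for $v\in C_V$. The covers with defect set $\mathcal D$ are exactly the solutions of the following system.

1. $\xi_u\le\xi_v$ for every edge $uv$ of $\overline G$.
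2. $\xi_v\le\xi_u$ for every edge $uv\notin\mathcal D$ with $f(uv)>0$.
3. The vertices in $\mathcal D$ and the endpoints of its edges lie in $\mathcal C$.
4. Every vertex $v\notin\mathcal D$ with $f(v)<w(v)$ lies outside $\mathcal C$.

By (1), all solutions have weight $w_Ux+w_Vy$. Since $w_U+w_V>0$, a solution has type $(x,y)$ exactly when $\sum\xi=|C_U|-x+y$.

Propagate the fixed values, and discard $\mathcal D$ if a conflict occurs. Contract each strongly connected component of the remaining implications to one element, weighted by its size. The solutions now correspond to the ideals of a poset of total weight at most $k$, and Lemma 4 applies. $\square$

### 3.4 Implementation of the Search Framework

**Algorithm 1: The weighted-cover search algorithm**

1. Compute $\mathrm{vc}(w)$ for all nonzero $w\in\{0,\dots,k\}^2$.
2. List the integer pairs with $0\le x\le\min\{|C_U|,|U|-\tau_U\}$ and $0\le y\le\min\{|C_V|,|V|-\tau_V\}$, in non-increasing order of $(|U|-x)(|V|-y)$.
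3. For each pair in turn, choose $w$ minimizing $e_w(x,y)$. Skip the pair if this value is negative. Otherwise apply Lemma 5, and return the complement of the first cover found.
4. If no cover is found, report that no biclique is feasible.

**Theorem 3.1.** *For arbitrary size constraints, Algorithm 1 is correct and takes time $O^*(2^{O(\sqrt{k(g+1)}\log k)})$, where $g=\sqrt{\hat\omega}-\sqrt\omega$.*

*Proof.* No cover has negative excess, so correctness follows from Lemma 5 and the order of the list. Every pair examined gives a shape $(a,b)$ that meets the size constraints and has $ab\ge\omega$. For $g'>g$,
$$(a+g')(b+g')\ge(\sqrt{ab}+g')^2>\hat\omega,$$
so $(a+g',b+g')\notin P$. Lemmas 2 and 5 bound the time for each of the $O(k^2)$ pairs. $\square$

**Theorem 3.2.** *If the constraints are inactive, Algorithm 1 takes time $O^*(2^{O(\sqrt{k+k^3/n}\,\log k)})$.*

*Proof.* If $n<2k$, the weights $(1,1)$ give excess at most $k=O(\sqrt{k^3/n})$. Otherwise put $g=k^2/(8n)$. Every examined shape has $a+b\ge n-k\ge n/2$. For $g'>g$, Lemma 1 gives
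$$(a+g')(b+g')>\omega+gn/2\ge\hat\omega.$$
Apply Lemmas 2 and 5 as before. $\square$

## 4 FURTHER OPTIMIZATIONS

A nearly complete graph may have no universal vertices at all. We therefore replace $k$ by the *deficiency*
$$\kappa=n\Bigl(1-\frac{\omega^*}{|U||V|}\Bigr).$$
Deleting $C_U$ or $C_V$ shows that $\kappa/n\le\min\{|C_U|/|U|,|C_V|/|V|\}\le k/n$, so $\kappa\le k$. The following reduction uses an exchange argument in the style of Nemhauser and Trotter [23].

**Lemma 6.** In polynomial time we can delete vertices that lie in no unconstrained maximum biclique, leaving at least $n/2$ vertices and at most $8\kappa$ candidates.

*Proof.* Write $\|X\|=|X|/|U|$ for $X\subseteq U$ and $\|Y\|=|Y|/|V|$ for $Y\subseteq V$. Compute the minimum $\phi$ of $\|X\|+\|Y\|$ over all covers. Then $\kappa/n\le\phi\le2\kappa/n$. If $\phi>1/4$, then $n<8\kappa$ and we delete nothing.

Otherwise let $(X_1,Y_1)$ be a cover minimizing $3\|X\|+\|Y\|$. Then $\|X_1\|\le\phi$ and $\|Y_1\|\le3\phi$. Let $(A,B)$ be a maximum biclique, so $\|A\|\ge3/4$. Suppose $A'=A\cap X_1$ is nonempty, and put $B'=V\setminus(B\cup Y_1)$.

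The pair $(X_1\setminus A',Y_1\cup B')$ meets every edge of $\overline G$, so $\|B'\|\ge3\|A'\|$. Also $(A\setminus A',B\cup B')$ is a biclique. Its normalized number of edges exceeds that of $(A,B)$ by
$$(\|A\|-\|A'\|)\|B'\|-\|A'\|\|B\|\ge\tfrac32\|A'\|-\|A'\|>0.$$
This contradiction shows that every maximum biclique avoids $X_1$. Symmetrically, it avoids $Y_2$, where $(X_2,Y_2)$ minimizes $\|X\|+3\|Y\|$.

Delete $X_1\cup Y_2$, which has at most $n/4$ vertices. Every remaining edge of $\overline G$ joins $X_2$ to $Y_1$. Hence at most $3\phi n\le6\kappa$ candidates remain. $\square$

**Theorem 4.1.** *If the constraints are inactive, a maximum biclique can be found in time $O^*(2^{O(\sqrt{\kappa+\kappa^3/n}\,\log(\kappa+2))})$.*

*Proof.* Lemma 6 preserves every unconstrained optimum, so the constraints remain inactive. Apply Theorem 3.2. $\square$

## 5 A NEAR-LINEAR REDUCTION

This section proves the following theorem.

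**Theorem 5.1.** *For every $\eta>0$, there is a deterministic polynomial-time algorithm that maps a 3-CNF formula of size $s$ to a bipartite graph $G$ with $O(s^{1+\eta})$ vertices and an integer $\omega_0$. The formula is satisfiable if and only if $\omega^*\ge\omega_0$. Hence, under SH, the unconstrained problem has no $2^{O(n^{1-\varepsilon})}$-time algorithm for any $\varepsilon>0$.*

Small biclique gadgets can reward convex functions of a count $h$. The parity of $h$ is not convex, but $h^2-[h\text{ odd}]$ is. We arrange parity tests so that the average of $h^2$ is almost the same for all balanced assignments. The product objective enforces balance, and only the parities remain.

We use two published results.

- **Gap Max-Cut.** Dinur's quasilinear PCP [7], followed by the standard linear-size reductions to bounded-degree Max-Cut [18], gives constants $d$ and $\rho>0$ and a polynomial-time map with the following output. It is a graph $\Gamma$ with $N\le s(\log s)^{O(1)}$ vertices and maximum degree at most $d$, together with an integer $c_0$. If the formula is satisfiable, some cut leaves at most $c_0$ edges uncut. Otherwise every cut leaves at least $c_0+\rho N$ edges uncut.
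- **Small-bias sets [2].** In time polynomial in $\ell/\lambda$, one can construct a multiset of $O((\ell/\lambda)^2)$ vectors in $\mathbb F_2^\ell$ on which every nontrivial character has average at most $\lambda$ in absolute value.

### 5.1 Parity Tests on Lines

Fix a constant $D\ge2$. We may assume that $N$ is large, since otherwise brute force applies. Let $q$ be the least power of two with $\lfloor q/D\rfloor^{D-1}\ge N$, so that $q^{D-1}=\Theta(N)$. Put $\Omega=\mathbb F_q^D$. Choose $I\subseteq\mathbb F_q$ of size $\lfloor q/D\rfloor$, and identify the vertices of $\Gamma$ with distinct points of $\{0\}\times I^{D-1}$. Let $\mathcal Y$ be a small-bias multiset in the additive group $\Omega$ with $\lambda=q^{-5}$, so that $|\mathcal Y|=O(q^{11})$.

Form a list of triples $(z,z',\beta)$. For each edge $zz'$ of $\Gamma$, include $(z,z',1)$ and $(z',z,1)$. For each $z\in\Omega$, include $d-\deg_\Gamma(z)$ copies of $(z,z,0)$, where points outside $\Gamma$ have degree $0$. There are $dq^D$ triples, and each of $z$ and $z'$ is uniform on $\Omega$ in a random triple.

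A *test* consists of a triple and two directions $y,y'\in\mathcal Y$. There are $T=dq^D|\mathcal Y|^2$ tests. A test queries the $2(q-1)$ points $z+ty$ and $z'+ty'$ for $t\in\mathbb F_q\setminus\{0\}$, counted with multiplicity.

For $\pi:\Omega\to\{0,1\}$, let $h$ be the number of queries at which $\pi=1$. The test *rejects* if $h\not\equiv\beta\pmod2$. Let $\mathrm{rej}(\pi)$ be the fraction of tests that reject, and put $r_0=2c_0/(dq^D)$. Write $\sigma=2\pi-1$, and let $\bar\sigma$ be the average of $\sigma$.

**Lemma 7.** If the formula is satisfiable, some $\pi$ has $\bar\sigma=0$ and $\mathrm{rej}(\pi)\le r_0$. Otherwise every $\pi$ has $\mathrm{rej}(\pi)\ge r_0+q^{-2}$.

*Proof.* In the first case, regard a good cut as a $\{0,1\}$-valued function on a subset of $I^{D-1}$. Interpolate it by a polynomial $p_0$ of degree less than $|I|$ in each variable. Then $p(z)=z_1+p_0(z_2,\dots,z_D)$ has total degree at most $q-2$. Choose an $\mathbb F_2$-linear map $\varphi:\mathbb F_q\to\mathbb F_2$ with $\varphi(1)=1$, and put $\pi=\varphi\circ p$.

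The term $z_1$ ensures $\bar\sigma=0$. A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. Therefore
$$\sum_{t\ne0}\pi(z+ty)\equiv\pi(z)\pmod2\qquad\text{for all }z,y.$$
So the rejecting tests are exactly those that come from uncut edges.

In the second case, fix any $\pi$. Independently for each vertex $z$ of $\Gamma$, choose a random $y\in\mathcal Y$ and label $z$ by the parity of $\sum_{t\ne0}\pi(z+ty)$. The probability that an edge is uncut by these labels equals the fraction of its tests that reject. Hence
$$\mathrm{rej}(\pi)\ge\frac{2(c_0+\rho N)}{dq^D}=r_0+\Omega(1/q)\ge r_0+q^{-2}.\qquad\square$$

Below, expectations are over a uniformly random test. Put $K=\mathbb E(q-1+\beta)^2+(q-1)/2$, which does not depend on $\pi$.

**Lemma 8.** Every $\pi$ satisfies $|\mathbb E(h+\beta)^2-K|\le3q^2(|\bar\sigma|+\lambda)$.

*Proof.* Put $\theta=|\bar\sigma|+\lambda$, and take norms and inner products with respect to the uniform measure on $\Omega$. For $t\ne0$, define $\mathsf A_t\sigma(z)=\mathbb E_y\,\sigma(z+ty)$. The characters of $\Omega$ diagonalize $\mathsf A_t$. If $\chi$ is nontrivial, then so is $y\mapsto\chi(ty)$, and its eigenvalue is at most $\lambda$ in absolute value. Hence $\|\mathsf A_t\sigma\|_2\le\theta$.

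Let $\Lambda=\sum_{t\ne0}\sigma(z+ty)$ and $\Lambda'=\sum_{t\ne0}\sigma(z'+ty')$. Then $h=q-1+(\Lambda+\Lambda')/2$, and
$$(h+\beta)^2=(q-1+\beta)^2+(q-1+\beta)(\Lambda+\Lambda')+\tfrac14(\Lambda^2+\Lambda'^2)+\tfrac12\Lambda\Lambda'.$$
The function $u=\sum_{t\ne0}\mathsf A_t\sigma$ satisfies $|u|\le q$ and $\|u\|_2\le q\theta$. The directions are independent of each other and of the triple, and $z$ is uniform. Thus
$$|\mathbb E(q-1+\beta)\Lambda|\le q\,\mathbb E|u(z)|\le q^2\theta,\qquad|\mathbb E\Lambda\Lambda'|=|\mathbb E\,u(z)u(z')|\le q^2\theta,$$
and, summing over distinct nonzero $t$ and $t'$,
$$|\mathbb E\Lambda^2-(q-1)|=\Bigl|\sum_{t\ne t'}\langle\sigma,\mathsf A_{t-t'}\sigma\rangle\Bigr|\le q^2\theta.$$
The same estimates hold for $\Lambda'$. The errors add up to at most $(2+\frac12+\frac12)q^2\theta$. $\square$

### 5.2 From Tests to Bicliques

Put $Z=q^7T$ and $R=2Z/q^D$, both integers. We describe the complement $\overline G$, whose independent sets are the bicliques of $G$.

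- **Blocks.** For each $z\in\Omega$, create sets $U_z\subseteq U$ and $V_z\subseteq V$ of size $R$, and join them completely.
- **Counters.** For each test and each $j$ with $0\le j<2(q-1)$ and $j\not\equiv\beta\pmod2$, create $j$ vertices in $U$ and one vertex in $V$ for each query. Join these two groups completely. Also join the vertex of each query to all of $U_z$, where $z$ is the queried point.

The counters have at most $W=4q^2T$ vertices in total. Let $J$ be the number of them in $U$.

Given a biclique, set $\pi(z)=0$ if it meets $U_z$, and $\pi(z)=1$ otherwise. In each counter, the biclique has at most $\max\{j,h\}$ vertices. Conversely, for any $\pi$, we can take $U_z$ where $\pi(z)=0$, take $V_z$ where $\pi(z)=1$, and attain this maximum in every counter.

Summing an arithmetic progression gives
$$4\sum_{\substack{0\le j<h\\ j\not\equiv\beta}}(h-j)=(h+\beta)^2-[h\not\equiv\beta].$$
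So the largest number of counter vertices compatible with $\pi$ is
$$F(\pi)=J+\tfrac T4\bigl(\mathbb E(h+\beta)^2-\mathrm{rej}(\pi)\bigr).\tag{2}$$

*Proof of Theorem 5.1.* Put $F_0=J+\frac T4(K-r_0)$ and $\omega_0=\lceil Z^2+Z(F_0-T/q^3)\rceil$.

Consider a biclique with associated function $\pi$, and with $a'$ and $b'$ counter vertices on its two sides. Its shape is at most
$$(a,b)=\bigl(Z(1-\bar\sigma)+a',\ Z(1+\bar\sigma)+b'\bigr),$$
with equality when whole blocks are taken. Expanding the product gives
$$\frac{ab-Z^2}{Z}=a'+b'-Z\bar\sigma^2+\bar\sigma(a'-b')+\frac{a'b'}Z.\tag{3}$$

Suppose the formula is satisfiable. Take $\pi$ from Lemma 7, whole blocks, and $a'+b'=F(\pi)$. By (2) and Lemma 8, the right side of (3) is at least $F_0-T/q^3$. Thus $\omega^*\ge\omega_0$.

Suppose it is unsatisfiable. By (2) and Lemmas 7 and 8, the right side of (3) is at most
$$F_0-\frac T{4q^2}+\frac{3T}{4q^3}+\bigl(5q^2T|\bar\sigma|-Z\bar\sigma^2\bigr)+\frac{W^2}{4Z}.$$
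The bracket is at most $25T/(4q^3)$, and the last term equals $4T/q^3$. The total is therefore at most $F_0-T/(4q^2)+11T/q^3$. For $q>48$ this is less than $F_0-T/q^3$, so $\omega^*<\omega_0$.

Finally, $G$ has at most $4Z+W=O(q^{D+29})=O(N^{1+30/(D-1)})$ vertices. For a large constant $D$, this is $O(s^{1+\eta})$. The consequence under SH follows by taking $\eta<\varepsilon$. $\square$

## 6 LOWER BOUNDS AT EVERY DENSITY

We now transfer Theorem 5.1 to graphs with many universal vertices. Simple padding flattens the objective. We restore its curvature by making each vertex on one side move a large block.

Let $G_0=(U_0,V_0,E_0)$ have $N$ vertices. Fix a target shape with $1\le a_0\le|U_0|$ and $1\le b_0\le|V_0|$. Fix also integers $r\ge1$, $\iota\in\{0,1\}$ and $L,M\ge2rN$. Build $\overline G$ as follows.

- For each $u\in U_0$, create $U_u\subseteq U$ of size $r+\iota$ and $V_u\subseteq V$ of size $r$, and join them completely.
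- For each $v\in V_0$, create an edge between new vertices $v^U\in U$ and $v^V\in V$.
- Whenever $uv\notin E_0$, join all of $U_u$ to $v^V$.
- Add $L-(r+\iota)a_0-|V_0|+b_0$ isolated vertices to $U$, and $M-r(|U_0|-a_0)-b_0$ to $V$.

Then $k\le3rN$ and $n\ge M$. The *lift* of a biclique $(A,B)$ of $G_0$ takes $U_u$ for $u\in A$ and $V_u$ otherwise. It takes $v^V$ for $v\in B$ and $v^U$ otherwise, and it takes all universal vertices.

Every lift is a biclique of $G$. Conversely, a biclique of $G$ is contained in the lift of $(A,B)$, where $A$ records the sets $U_u$ it meets and $B$ records the vertices $v^V$ it contains. With $\alpha=|A|-a_0$ and $\beta=|B|-b_0$, the lift has shape
$$\bigl(L+(r+\iota)\alpha-\beta,\ M-r\alpha+\beta\bigr).\tag{4}$$

**Lemma 9.** Let $\iota=1$, and let $\mu$ be an integer with $2N/a_0\le\mu\le r^2a_0/N$. Put $M=\mu(b_0+ra_0)$ and $L=M+\mu a_0$. If $G_0$ has a biclique of shape $(a_0,b_0)$, then $G$ has one with $LM$ edges. If $G$ has a biclique with at least $LM$ edges, then $G_0$ has one with at least $a_0b_0$ edges.

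*Proof.* Note that $L,M\ge2rN$. The first claim is immediate from (4). For the second, put $\ell=b_0\alpha+a_0\beta$ and $z=r\alpha-\beta$. The lift has
$$LM+\mu\ell-z(z+\alpha)$$
edges, while $|A||B|=a_0b_0+\ell+\alpha\beta$. We assume $\ell+\alpha\beta<0$ and prove $\mu\ell<z(z+\alpha)$.

(1) Case $\alpha\beta<0$. Here $z(z+\alpha)\ge r^2\alpha^2>0$, so we may assume $\ell>0$. We claim $a_0|\beta|\le N|\alpha|$. For $\alpha>0$, this follows from $\ell>0$. For $\alpha<0$, it follows from $|B|\alpha+a_0\beta=\ell+\alpha\beta<0$. Hence
$$\mu\ell<\mu|\alpha\beta|\le\mu N\alpha^2/a_0\le r^2\alpha^2.$$

(2) Case $\alpha\beta\ge0$. Now $\ell<0$, so $\alpha,\beta\le0$, and we may assume $z(z+\alpha)<0$. Then $z>0$, which gives $|\beta|>|\alpha|$. Since $|\alpha|\le a_0$,
$$\mu\ell\le-a_0|\beta|<-\alpha^2\le z(z+\alpha).\qquad\square$$

**Theorem 6.1.** *Assume SH, and fix $c\ge1$ and $\varepsilon>0$. The unconstrained problem on graphs with $n\ge k^c$ has no algorithm with running time $O^*(2^{O(k^{\gamma-\varepsilon})})$, where $\gamma=\max\{1/2,(3-c)/2\}$.*

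*Proof.* We may assume $\varepsilon<1/2$. The case $c=1$ is Theorem 5.1. For $c>1$, we use the supposed algorithm to compute the optimum of an arbitrary $G_0$ in time $2^{O(N^{1-\delta})}$ for some $\delta>0$. This contradicts Theorem 5.1.

(1) Case $c\ge2$. Take $\iota=0$, $r=N+1$ and $L=M=\lceil(3rN)^c\rceil$, so that $n\ge k^c$. By (4), a lift has $L^2-(r\alpha-\beta)^2$ edges. Since $|\beta|<r$, this reaches $L^2$ exactly when $\alpha=\beta=0$. One call therefore decides whether $G_0$ has a biclique of shape $(a_0,b_0)$. As $k=O(N^2)$, trying all shapes takes time $2^{O(N^{1-2\varepsilon})}$.

(2) Case $1<c<2$. Fix a small $\eta>0$ and put
$$t=\frac{c-1+3\eta}{3-c},\qquad r=\lceil N^t\rceil,\qquad\mu=\lfloor r^2N^{-\eta}\rfloor.$$
Find the best biclique with $|A|<N^{1-\eta}$ by enumeration, in time $2^{O(N^{1-\eta}\log N)}$.

For each target with $a_0\ge N^{1-\eta}$, Lemma 9 applies when $N$ is large, because $t>\eta$. Its graph has $k=O(N^{1+t})$ and
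$$n\ge\mu ra_0\ge\tfrac12N^{1+3t-2\eta}=\tfrac12N^{c(1+t)+\eta}\ge k^c.$$
Accept the target if $G$ has a biclique with at least $LM$ edges. By Lemma 9, no accepted target has product above the optimum, and an optimal shape with $a_0\ge N^{1-\eta}$ is accepted. So the largest accepted product and the enumeration together determine the optimum.

The exponent of each call is $O(N^{(1+t)(\gamma-\varepsilon)})$, and
$$(1+t)(\gamma-\varepsilon)=(1+3\eta/2)(1-\varepsilon/\gamma)<1$$
for small $\eta$. $\square$

We record two further consequences under SH.

**Active constraints.** The assumption in Theorem 3.2 cannot be dropped. Add $L$ universal vertices to each side of $G_0$, and set $\tau_U=L+a_0$ and $\tau_V=L+b_0$. Feasibility then decides whether $G_0$ has shape $(a_0,b_0)$. So with arbitrary constraints, time $O^*(2^{O(k^{1-\varepsilon})})$ is impossible even when $n\ge k^c$.

**Constrained minimum vertex cover.** Chen and Kanj [5] ask for a minimum vertex cover of a bipartite graph within a budget on each side. They solve this in time $O^*(1.26^\nu)$, where $\nu$ is the size of a minimum cover.

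Lemma 5 with $w=(1,1)$ and $e=0$ gives $O^*(2^{O(\sqrt\nu\log\nu)})$, since only the $2\nu$ matched vertices remain unfixed. This upper bound is essentially an application of [13]. In case (1) above, the lifts are exactly the maximum independent sets of $\overline G$, so each call is an instance of this problem with $\nu=O(N^2)$. Hence time $O^*(2^{O(\nu^{1/2-\varepsilon})})$ is impossible.

## 7 RELATED WORKS

**Covers with prescribed sides.** The description of minimum cuts by ideals is due to Picard and Queyranne [20]. Chen and Kanj [5] use the corresponding structure for bipartite covers, and our construction with equal block sides follows the idea of their NP-hardness proof. Künnemann and Marx [13] find a closed set of weight $t$ in a weighted DAG with exponent $O(\sqrt t)$, using a Frobenius-type argument. We claim no novelty for Lemma 4. The new algorithmic step is the passage from the product objective to small integer excess, which gives the dependence on $g$ and on $k^3/n$.

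**Hardness of bicliques and bisections.** Feige [8] derived biclique hardness from random formulas. Khot [11] replaced the random formula by a PCP with quasi-random queries, using a reduction of superpolynomial size. Holmerin and Khot [10] used polynomial codes to obtain mixing queries for problems with a balance condition. Section 5 shares this plan, but it needs only a second-moment estimate, because the counters compute a square minus a parity.

Reading a polynomial along a random line goes back to Beaver and Feigenbaum [3]. Taking the directions from a small-bias set is due to Ben-Sasson, Sudan, Vadhan and Wigderson [4]. Kumabe [12] recently proved nearly exponential conditional lower bounds for Minimum Bisection in terms of the cut size. Our bounds concern the number of vertices.

## 8 CONCLUSION

With inactive size constraints, a large partial solution does make maximum biclique search easier. On graphs with $n\ge k^c$, the problem can be solved in time $O^*(2^{O(k^{\gamma(c)}\log k)})$, where $\gamma(c)=\max\{1/2,(3-c)/2\}$. Under SH, no smaller power of $k$ suffices for any $c\ge1$. We leave open the subpolynomial factors in the exponent, and whether weighted-cover search can speed up practical solvers.
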